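# A leave-one-out proof of the risk bounds for linearly combining regression procedures

Claude

*Autonomous unpublished manuscript*

Yang (2004) bounded the price, in squared $L_2$ risk, of matching the best $l_1$-constrained linear combination of $M$ regression procedures. We give a short proof. The coefficients are chosen by least squares, with an entropy penalty when $M$ is large. Adding the optimality conditions for the fits with and without one observation gives a single inequality, whose two terms yield the two rates $M/n$ and $((\log M)/n)^{1/2}$. No discretization, mixing algorithm or concentration inequality is used. The risk bound has leading constant one and needs only a finite error variance. We also derive the matching lower bound directly, from one second-moment calculation.

*Keywords:* aggregating procedures; leave-one-out; leverage; linear combining; minimax rate

## 1. Introduction

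A linear combination of regression estimators can be much more accurate than any one of them, but its coefficients must be learned from the data. For $M$ bounded estimators, $n$ observations and coefficients of $l_1$ norm at most one, Juditsky and Nemirovski (2000) showed that the added risk is at most of order $((\log M)/n)^{1/2}$. Yang (2004) showed that the price changes character at $M=\sqrt n$. His main result, Theorem 1 of that paper, provides a combined procedure whose risk is within a constant multiple of the best risk of a linear combination plus

$$
\psi_n(M)=\begin{cases}\dfrac{M\log(1+n/M)}{n}, & M<\sqrt n,\\[2mm] \dfrac{\log M}{\sqrt{n\log n}}, & M\ge\sqrt n.\end{cases}
$$

His Theorem 2 is a lower bound that matches this, up to a logarithm, for polynomially large $M$. The proof of the upper bound uses a risk bound for adaptive regression by mixing (Yang 2001), entropy numbers of the $l_1$ ball, a sparse approximation, and a second round of mixing over subsets.

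Other routes are known. Tsybakov (2003) determined the exact rates for Gaussian errors and a known design distribution. Lecué (2013) proved that constrained least squares attains them for bounded responses, using Talagrand's inequality, contraction, peeling and Maurey's sampling argument.

For unbounded errors and an unknown design, the shortest route we know in the literature joins two separate theorems about two different estimators. For small $M$, one takes the leave-one-out analysis of truncated least squares by Mourtada *et al.* (2021), which follows Forster and Warmuth (2002). That estimator needs a known truncation level and is not a linear combination of the candidates. For large $M$, one takes the stochastic approximation of Juditsky and Nemirovski (2000), or the stability bound for strongly convex penalties of Srebro *et al.* (2010).

In this paper one calculation covers both cases. For ordinary least squares, the residual at an observation equals $1-h$ times its leave-one-out residual, where $h$ is the leverage. We use a version of this identity, in the form of an inequality, that survives both the $l_1$ constraint and an entropy penalty. The constraint keeps all fitted values bounded, so nothing has to be truncated. The penalty in effect caps the leverage, which accounts for the change of rate.

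The ingredients have precedents. Bounding risk through stability is standard (Bousquet and Elisseeff 2002), and Koren and Levy (2015) used it to obtain rates of order $M/n$. Besides the works above, the closest argument is that of Gonen and Shalev-Shwartz (2016), who treat constrained least squares with bounded responses. Agarwal and Gonen (2018) relate stability to ridge leverages. The entropy-penalized estimator was studied by Koltchinskii (2009). Høgsgaard *et al.* (2026) use a leave-one-out inequality for exponential weights to compete with the best single candidate. Our contribution is the short common derivation of both rates, through inequality (3) below, with no tail condition on the errors beyond a variance.

Yang states his upper bound for the particular procedure that he builds to attain it. That construction is part of what we replace, and we make no claim about it. We obtain each of his bounds, under weaker assumptions, for a procedure defined by one convex minimization.

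Section 2 defines the procedure, proves the upper bound and states the lower bound. Section 3 notes an extension, and Section 4 proves the lower bound.

## 2. Risk bounds for linear combining

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where

$$Y=f(X)+\sigma\varepsilon$$

and $\varepsilon$ is independent of $X$, with mean 0 and variance 1. The distributions of $X$ and $\varepsilon$ and the value of $\sigma$ are unknown. Write $\|\cdot\|$ for the $L_2$ norm under the distribution of $X$. A procedure $\delta$ that produces $\hat f_n$ from $n$ observations has risk $R(f;n;\delta)=\mathrm E\|f-\hat f_n\|^2$.

Let $\Delta=\{\delta_1,\dots,\delta_M\}$ be the candidate procedures, where $M$ may depend on $n$, and let $\hat f_{j,l}$ be the output of $\delta_j$ on the first $l$ observations. The benchmark is

$$
R^*(f;l;\Delta)=\inf_{\sum_j|\theta_j|\le1}\mathrm E\Big\|f-\sum_{j=1}^M\theta_j\hat f_{j,l}\Big\|^2 .
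$$

Of Yang's conditions A1–A3 we keep only the first.

**A1.** For some constant $A$, not necessarily known, $\|f\|_\infty\le A$ and, almost surely, $\|\hat f_{j,l}\|_\infty\le A$ for all $j$ and $l$.

### 2.1. A least squares method of combining

Fix $1\le n_1<n$ and put $m=n-n_1+1$.

*Step 1.* Run the candidates on the first $n_1$ observations, and list the functions $\pm\hat f_{j,n_1}$ as $g_1,\dots,g_{2M}$. For a probability vector $p=(p_1,\dots,p_{2M})$, write $g_p=\sum_jp_jg_j$. The functions $g_p$ are exactly the linear combinations allowed in $R^*(f;n_1;\Delta)$.

*Step 2.* Choose the probability vector $\hat p$ to minimize

$$
\frac12\sum_k\big(Y_k-g_p(X_k)\big)^2+\lambda\sum_jp_j\log p_j, \tag{1}
$$

where $k$ runs over the remaining $m-1$ observations and $0\log0=0$. Take $\lambda=0$ if $M^2\le m\log(2M)$, and $\lambda=(m/\log(2M))^{1/2}$ otherwise. Break ties by least Euclidean norm.

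Let $\tilde\delta$ be the procedure that returns $g_{\hat p}$.

### 2.2. The upper bound

**Theorem 1.** *Under condition* A1,

$$
R(f;n;\tilde\delta)\le R^*(f;n_1;\Delta)+C\min\left\{\frac Mm,\ \sqrt{\frac{\log(2M)}{m}}\right\},
$$

*where $C=2+(2+4A^2)(\sigma^2+4A^2)$.*

**Proof.** Condition throughout on the first $n_1$ observations, so that the $g_j$ are fixed. Relabel the other observations $1,\dots,m-1$, and add an independent copy $(X_m,Y_m)$. Let $p$ minimize (1) on all $m$ observations. Let $q=q^{(i)}$ minimize it with observation $i$ deleted, using the same $\lambda$ and the same rule for ties. Put

$$
r_i=Y_i-g_q(X_i),\qquad v_k=g_p(X_k)-g_q(X_k)\quad(1\le k\le m).
$$

We first show that $v_i$ is small relative to $r_i$. If $\lambda>0$, then $p$ and $q$ have positive coordinates, because $x\log x$ has slope $-\infty$ at zero. If $\lambda=0$, omit the terms multiplied by $\lambda$ below. The derivative of each criterion at its own minimizer, in the direction of the other minimizer, is non-negative:

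$$
\begin{aligned}
\sum_{k}\big(Y_k-g_p(X_k)\big)v_k+\lambda\sum_j(q_j-p_j)\log p_j&\ge0,\\
-\sum_{k\ne i}\big(Y_k-g_q(X_k)\big)v_k+\lambda\sum_j(p_j-q_j)\log q_j&\ge0.
\end{aligned}\tag{2}
$$

Adding these gives

$$
\sum_kv_k^2+\lambda\sum_j(p_j-q_j)\log\frac{p_j}{q_j}\ \le\ r_iv_i. \tag{3}
$$

Both sums on the left are non-negative, and each controls $v_i^2$. For the first, let $H$ be the orthogonal projection of $\mathbb R^m$ onto the span of the vectors $(g_j(X_k))_{k=1}^m$. Its diagonal entries $h_i$, the leverages, satisfy $\sum_ih_i=\operatorname{rank}H\le M$. Since $v=Hv$ and $\sum_kH_{ik}^2=h_i$, the Cauchy–Schwarz inequality gives

$$v_i^2\le h_i\sum_kv_k^2 .$$

For the second, when $\lambda>0$, the Cauchy–Schwarz inequality and the bound $|\log a-\log b|\ge|a-b|/(a+b)$ give

$$
v_i^2\le A^2\Big(\sum_j|p_j-q_j|\Big)^2\le2A^2\sum_j\frac{(p_j-q_j)^2}{p_j+q_j}\le2A^2\sum_j(p_j-q_j)\log\frac{p_j}{q_j}.
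$$

Hence (3) implies $|v_i|\le c_i|r_i|$, where $c_i=\min(h_i,2A^2/\lambda)$ and division by zero is read as $\infty$. The residual of the full fit at $i$ is $r_i-v_i$, so its square is at least $(1-2c_i)r_i^2$. Now sum over $i$, and compare $p$ with any fixed probability vector $u$ in (1). The sum $\sum_jp_j\log p_j$ always lies in $[-\log(2M),0]$, so

$$
\sum_i(1-2c_i)r_i^2\le\sum_i\big(Y_i-g_p(X_i)\big)^2\le\sum_i\big(Y_i-g_u(X_i)\big)^2+2\lambda\log(2M). \tag{4}
$$

It remains to take expectations. The vector $q^{(i)}$ is distributed as $\hat p$ and is independent of $(X_i,\varepsilon_i)$. Moreover, $\varepsilon_i$ is independent of $(q^{(i)},X_1,\dots,X_m)$. Thus

$$
\mathrm Er_i^2=\sigma^2+\mathrm E\|f-g_{\hat p}\|^2,\qquad \mathrm E(r_i^2\mid X_1,\dots,X_m)\le\sigma^2+4A^2 .
$$

Since $c_i$ depends only on $X_1,\dots,X_m$, inequality (4) yields

$$
\mathrm E\|f-g_{\hat p}\|^2\le\|f-g_u\|^2+\frac{2\lambda\log(2M)}m+2(\sigma^2+4A^2)\min\Big(\frac Mm,\frac{2A^2}\lambda\Big).
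$$

Insert the value of $\lambda$, average over the first $n_1$ observations, and minimize over $u$. □

*Remark 1.* The right-hand side of (3) contains the leave-one-out residual. Its conditional second moment is bounded because the fit $g_q$ does not involve $\varepsilon_i$. This is why neither a bounded response nor a Lipschitz loss is needed.

Yang takes $n$ to be a multiple of 4, and uses the benchmark at sample size $n/2$ in some cases and $n/4$ in others. One procedure meets both. Let $\delta^\circ$ be $\tilde\delta$ with $n_1=n/2$, applied to the $2M$ estimators $\hat f_{j,n/2}$ and $\hat f_{j,n/4}$.

**Corollary 1 (the bounds of Yang's Theorem 1).** *Assume* A1 *and $\sigma\le\bar\sigma$. Put $R^*=\min\{R^*(f;n/2;\Delta),R^*(f;n/4;\Delta)\}$, and let $C$ be the constant of Theorem 1 with $\bar\sigma$ in place of $\sigma$. Then, for every $M$,*

$$R(f;n;\delta^\circ)\le R^*+4C\psi_n(M).$$

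*If $M\le C_0n^\tau$, then*

$$
R(f;n;\delta^\circ)\le R^*+C'\begin{cases}n^{-(1-\tau)}, & 0\le\tau\le\frac12,\\ (\tau\log n/n)^{1/2}, & \frac12\le\tau<\infty,\end{cases}
$$

*where $C'$ depends only on $A$, $\bar\sigma$ and $C_0$.*

**Proof.** Theorem 1 bounds $R(f;n;\delta^\circ)-R^*$ by $C\min\{4M/n,(2\log(4M)/n)^{1/2}\}$. If $M<\sqrt n$, then $\log(1+n/M)\ge1$. If $M\ge\sqrt n\ge2$, then $2\log(4M)\le6\log M\le12(\log M)^2/\log n$. This proves the first claim. For the second, substitute $M\le C_0n^\tau$ in the same minimum, and note that $\tau\log n\ge\log2$ when $\tau\ge\frac12$. □

*Remark 2.* Compared with the original statement, the benchmark has coefficient one, and a logarithmic factor is removed for $\tau\le\frac12$. The known error density, its regularity, the fourth moment and the known bounds on $\sigma$ are not needed.

### 2.3. The lower bound

Let $X$ be uniform on $[0,1]$, and let $\varphi_1,\varphi_2,\dots$ be the orthonormal trigonometric basis, so that $\|\varphi_j\|_\infty\le\sqrt2$. Let $\Delta_M$ consist of the $M$ procedures that ignore the data and return $\varphi_1,\dots,\varphi_M$. The following is Theorem 2 of Yang (2004).

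**Theorem 2.** *Let $\sigma\varepsilon$ be standard normal, and let $M=\lfloor C_0n^\tau\rfloor\ge1$ with $C_0,\tau>0$. For every procedure $\delta$ there is an $f$ with $\|f\|_\infty\le\sqrt2$ such that*

$$
R(f;n;\delta)-R^*(f;n;\Delta_M)\ge c\begin{cases}n^{-(1-\tau)}, & \tau\le\frac12,\\ (\log n/n)^{1/2}, & \tau>\frac12,\end{cases}
$$

*where $c>0$ depends only on $C_0$ and $\tau$.*

*Remark 3.* The rates in Corollary 1 and Theorem 2 agree for every $\tau$, including $\tau=\frac12$. For $M>\sqrt n$, Tsybakov's (2003) rate has $\log(eM/\sqrt n)$ in place of $\log M$. That refinement matters only when $M=n^{1/2+o(1)}$. It is not part of Yang's theorem, and Theorem 1 does not give it.

## 3. An extension

The errors need not be independent of the design or have constant variance. Suppose only that $\xi=Y-f(X)$ satisfies $\mathrm E(\xi\mid X)=0$ and $\mathrm E(\xi^2\mid X)\le\sigma^2$. Inequality (4) is deterministic, and the conditional bound on $r_i^2$ still holds. The term $m\sigma^2$ that cancels from the two sides of (4) in expectation becomes $m\mathrm E\xi^2$. Theorem 1 and Corollary 1 therefore hold unchanged, and no variance function has to be estimated.

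## 4. Proof of the lower bound

The original proof uses local metric entropy for $\tau\le\frac12$, and global entropy with Schütt's estimates of entropy numbers for $\tau>\frac12$. We use one prior for both ranges: the independent blocks prior from the sparse normal means problem (see Johnstone 2019). Errors are added over blocks, in the manner of Assouad (1983). Each block is handled by a chi-squared testing bound (see Guntuboyina 2011), which we derive in place.

**Proof of Theorem 2.** Fix an integer $1\le k\le M$, and put

$$
L=2\lfloor M/k\rfloor\ge2,\qquad a^2=\min\Big(\frac1{k^2},\frac{\log L}{4n}\Big).
$$

Choose $k$ disjoint blocks of $L/2$ indices from $\{1,\dots,M\}$. Let $S_b$ consist of the $L$ functions $\pm a\varphi_j$ with $j$ in block $b$. Draw $f_b$ uniformly from $S_b$, independently over $b$, and set $f=f_1+\dots+f_k$. Since $ka\le1$, every such $f$ has $\|f\|_\infty\le\sqrt2$ and $R^*(f;n;\Delta_M)=0$.

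Given an estimator $\hat f$, let $T_b$ be an element of $S_b$ nearest to the projection of $\hat f$ on the span of $S_b$. These spans are orthogonal, and distinct elements of $S_b$ are at least $\sqrt2\,a$ apart. Hence

$$
\|\hat f-f\|^2\ge\frac{a^2}2\,\#\{b:T_b\ne f_b\}. \tag{5}
$$

Fix $b$ and condition on the functions drawn in the other blocks. Let $Q$ be the law of the data when $f_b$ is replaced by zero. The likelihood ratio of $f_b=g$ against $Q$ is

$$Z_g=\prod_{i=1}^n\exp\{g(X_i)\varepsilon_i-g(X_i)^2/2\},$$

where the $\varepsilon_i$ are the errors under $Q$. Thus $\mathrm E_QZ_g^2=(\mathrm Ee^{g(X)^2})^n\le e^{2na^2}\le\sqrt L$, and

$$
\mathrm P(T_b=f_b)=\frac1L\,\mathrm E_QZ_{T_b}\le\frac1L\Big(\sum_{g\in S_b}\mathrm E_QZ_g^2\Big)^{1/2}\le L^{-1/4}<\frac67 .
$$

By (5), the average risk under the prior, and hence the risk at some $f$, is at least

$$
\frac{ka^2}{14}=\frac1{14}\min\Big(\frac1k,\frac{k\log L}{4n}\Big). \tag{6}
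$$

For $\tau\le\frac12$, take $k=\min(M,\lfloor\sqrt n\rfloor)$. Then $1/k\ge k/n$ and $k\ge\frac12\min(C_0,1)n^\tau$, so (6) is at least $cn^{-(1-\tau)}$. This also covers $\tau=0$.

For $\tau>\frac12$ and large $n$, take $k=\lceil(n/\log n)^{1/2}\rceil$. Then $L\ge M/k\ge n^{\tau-1/2}$, so both terms in (6) are at least a constant multiple of $(\log n/n)^{1/2}$. For the finitely many remaining $n$, take $k=1$ and reduce $c$. □
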